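# LINEAR LATENTS THAT DECODE EXACTLY: EXTRA STATE BUYS ONLY ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear Gaussian latent process can be sampled at any horizon in one step, and its transitions compose exactly. Decoding it through an invertible chart gives a narrow family of dynamics, and it is natural to hope that a larger latent state removes this restriction. We determine exactly what the larger state adds. A smooth elliptic diffusion on $\mathbb R^d$ is an exact decoding of a finite-dimensional linear diffusion if and only if, in some chart, it is a linear diffusion seen from a rotating frame. The rotations must commute, and their angles must follow linear dynamics. The decoder may be merely measurable and may depend on time. The latent may be degenerate, unstable, time-varying, and of any dimension. The least latent dimension is $d$ plus the number of independent angles, so it never exceeds $\lfloor 3d/2\rfloor$, and this bound is attained. With a stable latent and a fixed decoder, extra state adds nothing. With additive noise, the drift must be a quadratic polynomial of an explicit form. In particular, no finite linear latent reproduces the transitions of the noisy Lorenz or double-well systems.

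## 1 INTRODUCTION

A stochastic forecaster should give the same law whether it crosses a time interval at once or in stages. Linear diffusions

$$dZ_t=\big(A(t)Z_t+g(t)\big)\,dt+B(t)\,d\widetilde W_t,\qquad Z_t\in\mathbb R^n,\tag{1}$$

have this property, with Gaussian transitions at every lag. An invertible chart carries both advantages to a non-Gaussian process (Deng et al., 2020). Anonymous (2026) shows that transition laws, rather than conditional means, are the objects that should compose, and uses such charts to build compatible kernels. That paper also gives a criterion for a *scalar* diffusion to be linear in a *fixed chart of the same dimension*. It notes that the criterion leaves time-dependent charts and additional latent state untreated.

Additional state is the main remedy suggested by Koopman methods (Lusch et al., 2018; Črnjarić-Žic et al., 2020). One takes $n$ much larger than the observed dimension $d$ and uses a non-invertible decoder $\psi$. If $P_h$ denotes the true transition kernel, the model is exact when

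$$\operatorname{Law}\big(\psi(t,Z_t)\mid Z_s=z\big)=P_{t-s}\big(\psi(s,z),\cdot\big),\qquad s<t.\tag{2}$$

Every latent state then gives the correct forecast for the observation it represents. *Which dynamics can be modeled in this way?*

Coefficient matching does not answer this question. The unknown decoder has arbitrarily many variables, the latent can contain hidden noise, and its noiseless coordinates can store arbitrarily many filters of the past. Extra state also does help: it solves some nonlinear systems that no chart linearizes. We show that every such gain comes from one mechanism, a randomly rotating frame.

**Contributions.**

1. *A complete classification.* A normal form for all smooth elliptic diffusions on $\mathbb R^d$ that satisfy (2), including state-dependent noise and irreversible drift (Theorem 1).
2. *The exact latent dimension.* The minimum is $d+r$ for an invariant $r\le\lfloor d/2\rfloor$. Time dependence and rough decoders give no further gain (Theorem 1).
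3. *A test for additive noise.* An algebraic criterion, valid even when (2) is required only almost surely, excludes the standard nonlinear benchmarks (Theorem 2 and Corollary 1).
4. *The role of stability.* Stable latents of any size, with fixed decoders, represent only what an invertible chart already represents (Theorem 3).

## 2 The Diffusions with a Linear Lift

Throughout, the target is a nonexplosive diffusion

$$dX=b(X)\,dt+\sigma(X)\,dW\quad\text{on }\mathbb R^d,\tag{3}$$

with smooth coefficients and $a=\sigma\sigma^\top$ positive definite at every point. Its generator is $\mathcal L=b\cdot\nabla+\frac12a:\nabla^2$. A *chart* is a smooth diffeomorphism of $\mathbb R^d$.

A *lift of dimension $n$* consists of a process (1) with smooth coefficients on some interval $[0,T)$ and a Borel map $\psi:[0,T)\times\mathbb R^n\to\mathbb R^d$, such that (2) holds for all $0\le s<t<T$ and all $z$. The interval may be arbitrarily short. There is no restriction on the rank of $B$ or on the number of Brownian motions.

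**A nonlinear system with a lift.** Let $p\in\mathbb R$ and $q\in\mathbb C$ solve

$$dp=-p\,dt+dW^0,\qquad dq=(-1+ip)\,q\,dt+dW^1+i\,dW^2.\tag{4}$$

This is a damped and forced version of the random-frequency oscillator of Kubo (1963). Add the angle $\theta$ with $d\theta=p\,dt$. Planar Brownian motion is invariant under adapted rotations, so $e^{-i\theta}q$ is an Ornstein–Uhlenbeck process. Hence $(p,\theta,e^{-i\theta}q)$ is a four-dimensional linear diffusion that decodes to $(p,q)$.

**The general rotating frame.** Let $R_1,\dots,R_k$ be skew-symmetric $d\times d$ matrices, and let $\omega$ be a linear map from $\mathbb R^d$ to the skew-symmetric matrices. Write

$$\mathfrak t=\operatorname{span}\{R_j\},\qquad \mathfrak k=\mathfrak t+\omega(\mathbb R^d).$$

A *rotating linear diffusion* is a solution of

$$dX=\big(c+JX+\omega(X)X\big)\,dt+dW+\sum_{j=1}^kR_jX\circ dW'_j,\tag{5}$$

where $W,W'$ are independent, $\circ$ denotes Stratonovich integration, and

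$$NN'=N'N,\qquad NJ=JN,\qquad Nc=0,\qquad \omega(Nx)=0\tag{6}$$

for all $N,N'\in\mathfrak k$ and $x\in\mathbb R^d$. Its *rank* is $r=\dim\mathfrak k$.

Let $E_0=\{x:\mathfrak kx=0\}$ and $E_1=E_0^\perp$. The $E_0$ component of $X$ is an autonomous linear diffusion. It sets the rotation rates of the $E_1$ component and receives no feedback. Rank zero gives the linear diffusions, and (4) has rank one.

**Theorem 1 (Classification and minimal dimension).** *The diffusion (3) has a lift if and only if it is a rotating linear diffusion in some chart. The rank $r$ does not depend on that chart, and the least dimension of a lift is*

$$n_{\min}=d+r\le\lfloor 3d/2\rfloor .$$

*This dimension is attained by a latent with constant coefficients and a smooth decoder that does not depend on time. Every rank $0\le r\le\lfloor d/2\rfloor$ occurs.*

*Proof of sufficiency.* On $\mathbb R^d\times\mathfrak k$, consider the linear system and decoder

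$$dY=(c+JY)\,dt+d\widetilde W,\qquad d\theta=\omega(Y)\,dt+\sum_jR_j\,dW'_j,\qquad X=e^{\theta}Y.\tag{7}$$

By (6), $e^\theta(c+JY)=c+JX$ and $\omega(Y)=\omega(X)$. By Lévy's characterization, $W=\int e^\theta d\widetilde W$ is a Brownian motion independent of $W'$. Thus $X$ solves (5) from every latent initial state, and uniqueness in law gives (2).

Commuting skew-symmetric matrices rotate a common family of orthogonal planes, so $r\le\lfloor d/2\rfloor$. To attain a given $r$, take $\omega=0$, $c=0$, $J=-I$, and let the $R_j$ rotate $r$ disjoint coordinate planes. □

Formula (7) samples any horizon with one Gaussian draw and one matrix exponential. Adding these angles to a chart model therefore gives an architecture that represents every target (3) representable by any linear latent.

## 3 Why Only Rotations Survive

Necessity is proved in four steps. We state them here and give the proofs in Sections B–E.

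**Exactness forces smoothness.** A time-dependent affine change of latent variables removes $A$ and $g$. A *smooth lift* is a smooth injective $n\times m$ matrix $B(t)$ and a smooth map $\psi:(t_0,t_1)\times\mathbb R^n\to\mathbb R^d$ such that

$$L(f\circ\psi)=(\mathcal Lf)\circ\psi\quad\text{for all smooth }f,\qquad L=\partial_t+\tfrac12BB^\top:\nabla^2.\tag{8}$$

We also consider a weaker notion than a lift. In an *almost-sure lift*, $Z$ is started from some fixed law, and for each $s<t$ identity (2) is required only for $\operatorname{Law}(Z_s)$-almost every $z$.

**Proposition 1 (Automatic smoothness).** *A lift of dimension $n$ yields a smooth lift of dimension at most $n$. The same holds for an almost-sure lift if $\sigma$ is constant and $\langle x,b(x)\rangle\le C(1+|x|^2)$.*

**The noise comes from screw motions.** Along the noise directions, a smooth decoder is a Riemannian submersion from Euclidean space. These were classified by Gromoll & Walschap (2001), with the proof completed by Sperança & Weil (2018).

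**Proposition 2 (Noise normal form).** *If a smooth lift exists, then in some chart*

$$a(x)=a_R(x):=I+\sum_j(R_jx)(R_jx)^\top\tag{9}$$

*for commuting skew-symmetric matrices $R_j$.*

In this chart put $\beta(x)=b(x)-\frac12\sum_jR_j^2x$. Then $\mathcal L=\frac12\Delta+\frac12\sum_j(R_jx\cdot\nabla)^2+\beta\cdot\nabla$.

**The nonlinear drift is a commuting rotation.** The submersion theorem treats each noise subspace separately and says nothing about the drift. The main work is to control how the decoder changes between these subspaces.

**Proposition 3 (Quadratic drift).** *In the chart of Proposition 2, $\beta$ is a polynomial of degree at most two. Its quadratic part is $\omega(x)x$, where $\omega$ is linear with skew-symmetric values. The space $\mathfrak k=\mathfrak t+\omega(\mathbb R^d)$ is commutative, and $\omega(Nx)=0$ for $N\in\mathfrak k$.*

The key object is the time-one map $\Phi$ of the quadratic drift. Every latent point supplies a polynomial matrix $M(x)$ for which $D\Phi(x)M(x)$ is orthogonal. We show that $\Phi$ preserves volume, so $M^{-1}$ is also polynomial. The ratio of two such matrices is then a bounded polynomial, hence constant. The decoder's frame must therefore turn in the same way at every latent point, however large $n$ is.

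**The remaining drift respects the rotations.**

**Proposition 4 (Symmetry and dimension).** *There is a point $x_*$ with $\mathfrak tx_*=0$ such that the map $x\mapsto\beta(x+x_*)$ commutes with $e^N$ for every $N\in\mathfrak k$. Moreover, $n\ge d+\dim\mathfrak k$.*

*Proof of necessity and minimality in Theorem 1.* Apply Propositions 1–4 and move the origin to $x_*$. This preserves (9) and the quadratic part of $\beta$. The constant and linear parts of the translated drift commute with the rotations, which gives (6). Thus a lift of dimension $n$ produces a normal form with $d+r\le n$. Section E.3 shows that all normal forms have the same rank, and (7) attains $d+r$. □

## 4 Representation Limits for Latent Models

**Additive noise.** In this case the chart is affine, so the criterion can be read from the drift.

**Theorem 2 (Additive-noise criterion).** *Suppose $\sigma$ is constant and $\langle x,b(x)\rangle\le C(1+|x|^2)$. The following are equivalent:*

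1. *$X$ has a lift.*
2. *$X$ has an almost-sure lift.*
3. *After an invertible affine change of coordinates, $dX=(c+JX+\omega(X)X)\,dt+dW$, and (6) holds with $\mathfrak k=\omega(\mathbb R^d)$.*

*In this case $n_{\min}\le\lfloor4d/3\rfloor$, and the bound is sharp.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ follow from Theorem 1 and the definitions. Assume 2, and whiten the noise after applying Proposition 1. Propositions 2–4 give a normal form. Its chart is an isometry from the Euclidean metric to $a_R^{-1}$. By Lemma 1 in Section C, the chart is affine and $\mathfrak t=0$.

Now $\mathfrak k=\omega(E_0)$ gives $r\le\dim E_0$, while $2r\le\dim E_1$. Hence $3r\le d$. Independent copies of (4), padded with linear coordinates, attain the bound. □

**Corollary 1 (Benchmarks).** *With any nondegenerate additive noise, the double-well, Thomas, Lorenz, and Chen systems have no almost-sure lift of any finite dimension.*

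*Proof.* All four satisfy the growth condition. The drifts $x-x^3$ and $(\sin x_{i+1}-0.18x_i)_{i\bmod 3}$ are not quadratic. The Lorenz and Chen drifts are

$$\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big),$$
$$\big(35(x_2-x_1),\ -7x_1+28x_2-x_1x_3,\ x_1x_2-3x_3\big).$$

A normal form in dimension three with $\omega\ne0$ has $\dim E_0=1$. Some nonzero linear observable therefore has a drift that is an affine function of that observable alone. In both systems, only multiples of $x_1$ have affine drift, and the drift of $x_1$ depends on $x_2$. □

The Lorenz nonlinearity is of the permitted type: it rotates $(x_2,x_3)$ at rate $x_1$. The feedback from $x_2$ to $x_1$ is enough to prevent a lift.

**Scalar diffusions.** For $d=1$ the rank is zero. For smooth elliptic diffusions on $\mathbb R$, the fixed-chart criterion of Anonymous (2026, Proposition 6) is therefore also necessary for lifts with any latent dimension and any time-dependent decoder.

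**Stable latents.** Latent models often impose damping on every mode. The angles in (7) are undamped, and this cannot be avoided.

**Theorem 3 (Stability removes the gain).** *Suppose a lift on $[0,\infty)$ has constant coefficients and a decoder that does not depend on time. If all eigenvalues of $A$ have negative real part, then $r=0$. Thus $X$ is a linear diffusion in a chart of dimension $d$.*

The proof is in Section F. For example, (4) has a Gaussian stationary law and a four-dimensional lift, but it has no stable lift of any dimension.

## 5 Related Work

**Compatible kernels and linearization.** The closest starting point is the scalar criterion of Anonymous (2026), which specializes the Lamperti transformation. Linearization of stochastic equations by invertible changes of variables is surveyed by Gaeta (2017). For deterministic flows, Liu et al. (2023) give obstructions to linear lifting. Kvalheim & Arathoon (2023) characterize linearizing embeddings on compact state spaces and attractor basins, where torus actions also appear. Those maps send states into the latent space. The decoder in (2) goes in the opposite direction and must transport the noise as well as the drift.

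**Explicit solutions and Markov functions.** Doss (1977) and Sussmann (1978) reduce equations with commuting noise fields to random ordinary differential equations. Kouritzin & Rémillard (2016) characterize equations whose strong solution is locally a function of time and a single Gaussian stochastic integral. We require only equality of transition laws and allow hidden noise. This matters in (7), where the Brownian motion driving $X$ is a nonlinear functional of the latent one. Condition (2) is Dynkin's criterion for a function of a Markov process to be Markov (Dynkin, 1965; Rogers & Pitman, 1981). The rotating-frame calculation behind sufficiency is a standard device. Our contribution is the converse and the dimension formula.

**Geometric rigidity.** Proposition 2 is an application of the Gromoll–Walschap theorem. When $\mathfrak t=0$, the algebra in Section D.3 recovers the description of flat left-invariant metrics by Milnor (1976). Homogeneity is an assumption there, whereas here it has to be derived (Section D.2). We also use the classical facts that Euclidean Killing tensors are polynomial and that a symmetric gradient determines second derivatives.

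**Limitations.** The results concern exact representation and give no approximation rates. The target must be elliptic, which excludes underdamped dynamics. Condition (2) requires correct forecasts given the latent state. We do not classify models that match only the observed path law while their latent retains further predictive information. For general noise, the requirement that (2) hold at *every* $z$ matters. If $Z$ is planar Brownian motion, $\log|Z|$ satisfies (2) away from the origin, but its diffusion metric is incomplete, so it has no normal form.

## 6 Conclusion

Enlarging a linear latent state adds one kind of exact elliptic dynamics: commuting rotations with linear Gaussian angles. At most $\lfloor d/2\rfloor$ extra coordinates capture the entire gain, and damping all modes removes it. For systems such as noisy Lorenz, a finite-dimensional latent diffusion that is exact in the sense of (2) must itself be nonlinear.

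## A NOTATION AND CITED RESULTS

**Appendix guide.** Sections B, C, D, and E prove Propositions 1, 2, 3, and 4, respectively. Section F proves Theorem 3.

For a smooth lift and $\xi,y\in\mathbb R^m$, we use the following notation.

| Symbol or term | Meaning |
|---|---|
| $\dot F$ | $\partial_tF$ at fixed $z$ |
| $\partial_\xi,\ \delta_\xi,\ \delta'_\xi$ | Derivatives in $z$ along $B\xi$, $-\dot B\xi$, and $\ddot B\xi$ |
| $[\xi,y]$ | The point $(t,z+B\xi-\dot By)$, for a given base point $(t,z)$ |
| Leaf | The set $\{[\xi,0]:\xi\in\mathbb R^m\}$, with the Euclidean metric in $\xi$ |
| Slow function | A function that is constant on every leaf |

The three families of spatial derivatives commute with one another, and

$$\partial_\xi\dot F=\partial_t(\partial_\xi F)+\delta_\xi F,\qquad \delta_\xi\dot F=\partial_t(\delta_\xi F)+\delta'_\xi F.\tag{10}$$

We write $F(y)$ for $F[0,y]$, so that $\delta$ is differentiation in $y$.

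The proofs use three groups of published results.

**Subelliptic regularity** (Hörmander, 1967). Suppose smooth vector fields $V_0,\dots,V_m$ and their iterated brackets span every tangent space, and let $L=V_0+\sum_{j\ge1}V_j^2$. On each relatively compact open set there is $\epsilon>0$ such that $Lu\in H^s_{\rm loc}$ implies $u\in H^{s+\epsilon}_{\rm loc}$, for every $s$.

**Submersions of Euclidean space.** A Riemannian submersion from a complete manifold to a connected manifold is a surjective fiber bundle (Hermann, 1960). Suppose its domain is $\mathbb R^{k+d}$, its base has dimension $d$, and its fibers are connected. Then, after a Euclidean motion, the fibers are the orbits of $w\cdot(v,x)=(v+w,\varphi(w)x)$ for a representation $\varphi:\mathbb R^k\to SO(d)$ (Gromoll & Walschap, 2001; Sperança & Weil, 2018, Theorem 2.1).

**Lie algebras** (Jacobson, 1962). A finite-dimensional real Lie algebra with no nonzero semisimple subalgebra is solvable (Levi's theorem). A semisimple Lie algebra of affine vector fields has a common zero (Whitehead's first lemma). A solvable subalgebra of $\mathfrak{so}(d)$ is commutative.

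## B EXACTNESS FORCES SMOOTHNESS

### B.1 Reduction of the latent

Subtract a deterministic solution of (1) and multiply by the inverse fundamental matrix. The decoder absorbs this change, leaving $dZ=B(t)\,d\widetilde W$.

Let $\mathcal C(t)$ be the span of the ranges of $B(t)$ and all its derivatives. The rank of $B$ and the dimension of $\mathcal C$ are bounded and lower semicontinuous, so both are constant on some interval $(t_0,t_1)$. On that interval $\mathcal C$ itself is constant, because it has local frames whose derivatives remain in it. Multiplying $B$ on the right by a smooth orthonormal frame of $(\ker B)^\perp$ makes it injective without changing the kernels.

Each affine space $z_0+\mathcal C$ is invariant. The covariance $\int_s^tBB^\top$ is positive definite on $\mathcal C$, since a vector orthogonal to the range of $B$ throughout $[s,t]$ is orthogonal to $\mathcal C$.

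For a lift, choose any $z_0$. For an almost-sure lift, condition on $Z_{t_0}$. Fubini's theorem gives a $z_0$ for which (2) holds at Lebesgue-almost every $(s,t,z)$ with $z\in z_0+\mathcal C$. In both cases, restrict to this affine space and rename it $\mathbb R^n$. The operator $L$ in (8) now satisfies the bracket condition.

### B.2 Proof of Proposition 1

Let $f\in C_c^\infty(\mathbb R^d)$. Apply (2) to $f$ with $t=s+h$, subtract $f\circ\psi$, and integrate against a test function of $(s,z)$. Move the Gaussian convolution onto the test function and divide by $h$. Letting $h\downarrow0$ outside a null set gives

$$L(f\circ\psi)=(\mathcal Lf)\circ\psi$$

in distributions. Since $\mathcal Lf\in C_c^\infty$, every $L^j(f\circ\psi)$ is bounded. By subelliptic regularity, $f\circ\psi$ equals a smooth function $F_f$ almost everywhere, and $LF_f=F_{\mathcal Lf}$.

At each point, $f\mapsto F_f$ is linear, multiplicative, and bounded by $\|f\|_\infty$. It is therefore either zero or evaluation at a point $\hat\psi\in\mathbb R^d$. Let $O$ be the nonempty open set where it is nonzero. Where $F_f\ne0$ we have $\hat\psi_i=F_{x_if}/F_f$. Thus $\hat\psi$ is smooth on $O$ and satisfies (8) there. Also $|\hat\psi|\to\infty$ on approaching the complement of $O$, because every $F_f$ tends to zero.

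**Lifts.** Fix $t$. By (2), $(P_{t-s}f)(\psi(s,z))$ is a nondegenerate Gaussian convolution of a bounded function, so it is continuous in $(s,z)$ for $s<t$. It differs from $f(\psi(s,z))$ by at most $(t-s)\|\mathcal Lf\|_\infty$. Taking $t$ close to $s$ shows that $f\circ\psi$ is continuous. Hence $F_f=f\circ\psi$ everywhere, $O$ is the whole space, and $\hat\psi=\psi$.

**Almost-sure lifts.** On $O$, identity (8) says

$$\partial\hat\psi\,\partial\hat\psi^\top=a,\qquad \partial_t\hat\psi+\tfrac12\textstyle\sum_\alpha\partial_{e_\alpha}^2\hat\psi=b(\hat\psi),$$

with $a$ constant. The first equation prevents blow-up along a leaf, so $O$ is a union of leaves. Each coordinate of $\hat\psi$ has a gradient of constant length on such a leaf, and is therefore affine. Indeed its gradient curves are complete straight lines, along which the Hessian solves $H'=-H^2$ and must vanish.

It follows that $\partial_t\hat\psi=b(\hat\psi)$. Along a curve $\dot z=B(t)u(t)$ with bounded $u$, the derivative of $\hat\psi$ is $b(\hat\psi)$ plus a bounded term. The growth condition and Grönwall's inequality keep the curve in $O$. Since $\int_s^tBB^\top$ is invertible, such curves reach every point at every later time. After increasing $t_0$, the map $\hat\psi$ is a smooth lift. □

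## C THE NOISE GEOMETRY

### C.1 Screw metrics

For commuting skew-symmetric $R_j$, put $R(v)=\sum_jv_jR_j$ and $\pi_R(v,x)=e^{R(v)}x$. Then $D\pi_RD\pi_R^\top=a_R\circ\pi_R$. Thus $\pi_R$ is a Riemannian submersion onto $M_R=(\mathbb R^d,a_R^{-1})$. Its fibers are the orbits in Section A, with $\varphi=e^{-R}$.

Decompose $\mathbb R^d$ orthogonally into $F=\{x:\mathfrak tx=0\}$ and planes rotated by $\mathfrak t$. Call $x$ *generic* if it has a nonzero component in every plane. An element of $\mathfrak t$ that annihilates a generic vector is zero.

**Lemma 1 (Isometries).** *Every isometry $M_R\to M_{R'}$ has the form $x\mapsto Qx+x'$, where $Q$ is orthogonal, $Q\mathfrak tQ^\top=\mathfrak t'$, and $\mathfrak t'x'=0$.*

*Proof.* The distance in $M_R$ is the distance between fibers:

$$\operatorname{dist}(x,w)^2=\min_v\big(|v|^2+|w-e^{R(v)}x|^2\big).$$

Since $a_R(x)x=x$, the geodesics from the origin are the Euclidean rays. They minimize for all time, and the exponential map at the origin is the identity. Translations by $F$ are isometries, so all geodesics from points of $F$ minimize for all time.

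If $x\notin F$, choose $v$ with $\langle x,e^{R(v)}x\rangle<|x|^2$. The distance formula gives $\operatorname{dist}(x,-sx)<(s+1)|x|$ for large $s$. The geodesic from $x$ through the origin therefore stops minimizing. This characterizes $F$ by the metric.

After a translation by an element of $F'$, the isometry fixes the origin. It commutes with the exponential maps, so it is an orthogonal matrix $Q$. By conjugation we may assume $Q=I$. Comparing the ranges of $a_R-I$ and $a_{R'}-I$ gives $\mathfrak tx=\mathfrak t'x$ for every $x$.

Each $N'\in\mathfrak t'$ thus annihilates $F$ and preserves each plane. It agrees with some $N\in\mathfrak t$ at a generic vector, and skew-symmetry on each plane gives $N'=N$. The reverse inclusion follows in the same way. □

### C.2 Proof of Proposition 2 and the form of the decoder

Identity (8) gives $\partial\psi\,\partial\psi^\top=a(\psi)$. Each leaf therefore maps to $(\mathbb R^d,a^{-1})$ by a Riemannian submersion. This is a fiber bundle with connected total space and simply connected base, so its fibers are connected. The submersion theorem identifies the base isometrically with some $M_R$. Doing this for one leaf proves Proposition 2. We use the resulting chart from now on.

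Apply the submersion theorem and Lemma 1 to an arbitrary leaf. At every base point,

$$\psi[\xi,0]=e^{\Theta\xi}(\psi+\bar U\xi),\qquad \bar U\bar U^\top=I,\qquad \Theta\bar U^\top=0,\tag{11}$$

where $\Theta:\mathbb R^m\to\mathfrak t$ is linear and onto. Let $\Pi=\bar U^\top\bar U$. Vectors in its range are *horizontal*, and vectors in its kernel are *vertical*.

These data are unique and smooth in the base point. The leaf Hessian of $|\psi|^2$ is $2\Pi$, and $\bar U=(\partial\psi)\Pi$. For vertical $\eta$ and horizontal $\xi$, we have $\partial_\eta\partial_\xi\psi=(\Theta\eta)\bar U\xi$, which determines $\Theta$. Changing the base point within a leaf shows that $\Theta$ is slow and $\bar U[\xi,0]=e^{\Theta\xi}\bar U$.

Taking the trace of $\partial\psi\,\partial\psi^\top=a_R(\psi)$ along a leaf gives $\sum_\alpha(\Theta e_\alpha)^2=\sum_jR_j^2$. In particular, $\Theta$ is bounded. The leaf Laplacian of $\psi$ is $\sum_jR_j^2\psi$, so (8) also gives

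$$\dot\psi=\beta(\psi).\tag{12}$$

Finally, with $B^+=(B^\top B)^{-1}B^\top$, define

$$\theta=\Theta B^+z,\qquad \chi=e^{-\theta}\psi,\qquad U=e^{-\theta}\bar U.$$

Then $U$ is slow, $U^\top U=\Pi$, $\partial_\xi\theta=\Theta\xi$, and $\partial_\xi\chi=U\xi$. On each leaf, $(\theta,\chi)$ is an affine map onto $\mathfrak t\times\mathbb R^d$.

## D THE NONLINEAR PART OF THE DRIFT

### D.1 The drift has degree at most two

**Lemma 2 (Bounded Killing tensors).** *Let $F(y,\xi)$ be a homogeneous polynomial in $\xi\in\mathbb R^m$ with smooth bounded coefficients on $\mathbb R^m$. If $\xi\cdot\nabla_yF=0$, then $F$ does not depend on $y$.*

*Proof.* Constancy along lines gives $F(y,y-y')=F(y',y-y')$. The left side is a polynomial of bounded degree in $y'$. For each fixed $y'$, the right side is a polynomial in $y$. Interpolation in $y'$ shows that all coefficients of the left side are polynomial in $y$. Its top-degree part is $F(y,-y')$. Hence $F$ is polynomial and bounded in $y$, and so constant. □

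Equation (12) reads $\dot\chi+\dot\theta\chi=e^{-\theta}\beta(e^\theta\chi)$. By (10),

$$\partial_\xi\dot\chi=\delta_\xi\chi+\dot U\xi,\qquad \partial_\xi^2\dot\chi=2(\delta_\xi U)\xi,$$
$$\partial_\xi\dot\theta=\delta_\xi\theta+\dot\Theta\xi,\qquad \partial_\xi^2\dot\theta=2(\delta_\xi\Theta)\xi .$$

The second derivatives are slow. Thus $\dot\chi+\dot\theta\chi$ is a polynomial of degree at most three on each leaf. Along vertical directions $\chi$ is fixed and $e^{-\theta}\beta(e^\theta\chi)$ is bounded, so it is constant. Therefore $\beta$ commutes with $e^{\mathfrak t}$, and

$$\dot\chi+\dot\theta\chi=\beta(\chi).\tag{13}$$

It follows that $\beta$ is a polynomial of degree at most three. Denote its homogeneous parts by $\beta_j$. Expanding (13) about a point of the leaf where $\chi=0$ gives

$$(\delta_\xi U)\xi+(\partial_\xi\dot\theta)U\xi=\beta_2(U\xi),\qquad \big((\delta_\xi\Theta)\xi\big)U\xi=\beta_3(U\xi).\tag{14}$$

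Take the inner product of the first identity with $U\xi$:

$$\tfrac12\langle\xi,(\delta_\xi\Pi)\xi\rangle=\langle U\xi,\beta_2(U\xi)\rangle.$$

This identity and the second one in (14) involve only slow functions, so they hold everywhere. Since $\Pi$ is a projection, $\Pi(\delta\Pi)\Pi=0$. Horizontal $\xi$ therefore give $\langle x,\beta_2(x)\rangle=0$ for every $x$. The left side then vanishes for all $\xi$, and Lemma 2 gives $\delta\Pi=0$.

Differentiating $\Theta\Pi=0$ now gives $(\delta\Theta)\Pi=0$. Horizontal $\xi$ in (14) show that $\beta_3=0$. Hence $(\delta_\xi\Theta)\xi=0$ whenever $U\xi$ is generic, and by continuity for all $\xi$. Lemma 2 gives $\delta\Theta=0$.

By (10), $\dot\Pi$ and $\dot\Theta$ are slow. They are also affine in $y$, because $\delta_\zeta\delta_\xi\dot\Theta=\delta'_\xi\delta_\zeta\Theta=0$, and likewise for $\Pi$. Define

$$\ell(\xi)=\partial_\xi\dot\theta=\delta_\xi\theta+\dot\Theta\xi,\qquad \nabla_\xi=\delta_\xi+\ell(\xi),\qquad \kappa(\zeta,\xi)=\delta_\zeta\ell(\xi)-\delta_\xi\ell(\zeta).$$

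The $\mathfrak t$-valued form $\ell$ is slow. The form $\kappa(\zeta,\xi)=(\delta_\zeta\dot\Theta)\xi-(\delta_\xi\dot\Theta)\zeta$ is constant in $y$.

The first identity in (14) becomes $(\nabla_\xi U)\xi=\beta_2(U\xi)$, valid everywhere. Since $\delta\Pi=0$, the matrix $\nabla_\xi U$ annihilates vertical vectors. Replacing $\xi$ by $\xi+\eta$, with $\eta$ vertical, then shows that $\nabla_\eta U=0$. Also $(\nabla_\xi U)U^\top$ is skew-symmetric. Consequently

$$\nabla_\xi U=\omega(U\xi)U,\qquad \omega(x)x=\beta_2(x),\tag{15}$$

for a linear map $\omega:\mathbb R^d\to\mathfrak{so}(d)$. So far, $\omega$ may depend on the latent point.

### D.2 The frame turns in the same way everywhere

The flow of $\dot x=\beta_2(x)$ preserves $|x|$, so it is complete. Its time-one map $\Phi$ commutes with $e^{\mathfrak t}$.

**Volume preservation.** Put $\tau=\sum_i\beta_2(e_i)$. By (15), $\operatorname{div}\beta_2(x)=-\langle\tau,x\rangle$. This function is invariant under $e^{\mathfrak t}$, so $\mathfrak t\tau=0$. The bounded vector field $y\mapsto U(y)^\top\tau$ on $\mathbb R^m$ therefore has divergence

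$$\sum_\alpha\langle(\nabla_{e_\alpha}U)e_\alpha,\tau\rangle=\sum_\alpha\langle\beta_2(Ue_\alpha),\tau\rangle=|\tau|^2 .$$

The divergence theorem on large balls gives $\tau=0$. Hence $\det D\Phi=1$.

**A polynomial frame.** By (15), the curve

$$s\mapsto\exp\Big(\int_0^s\ell_{y+u\xi}(\xi)\,du\Big)U(y+s\xi)\xi$$

solves $\dot x=\beta_2(x)$. Thus

$$\Phi\big(U(y)\xi\big)=e^{\Lambda}\,U(y+\xi)\xi,\qquad \Lambda=\int_0^1\ell_{y+u\xi}(\xi)\,du.\tag{16}$$

Substitute $(-\epsilon\zeta,\ \xi+\epsilon\zeta)$ for $(y,\xi)$ and differentiate at $\epsilon=0$. The endpoint $y+\xi$ stays fixed. Integration by parts gives

$$\Lambda'=\int_0^1\big\{\ell(\zeta)-(1-u)\,\delta_\zeta\ell(\xi)\big\}_{u\xi}\,du=\ell_0(\zeta)-\tfrac12\kappa(\zeta,\xi).$$

Write $U=U(0)$ and $x=U\xi$. Equivariance gives $\Lambda'\Phi(x)=D\Phi(x)\Lambda'x$. The derivative of (16) is therefore

$$e^\Lambda U(\xi)\zeta=D\Phi(x)\big\{U\zeta-\omega(U\zeta)x+\tfrac12\kappa(\zeta,\xi)x\big\}.$$

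Take $\xi=U^\top x$ and $\zeta=U^\top w$, and define

$$M(x)w=w-\omega(w)x+\tfrac12\kappa(U^\top w,U^\top x)\,x.\tag{17}$$

Then $D\Phi(x)M(x)=e^\Lambda U(\xi)U^\top$. This matrix is orthogonal because $\Pi$ is constant in $y$.

**Uniqueness.** The matrix $M$ is polynomial, with $M(0)=I$ and $\det M=1$. Its inverse is therefore polynomial. Let $\widetilde M$ be any other polynomial matrix with $\widetilde M(0)=I$ and $D\Phi\,\widetilde M$ orthogonal. Then

$$M^{-1}\widetilde M=(D\Phi\,M)^{-1}(D\Phi\,\widetilde M)$$

is both polynomial and orthogonal. It is constant, so $\widetilde M=M$.

Since $\Phi$ depends only on the target, $M$ is the same at every latent point. Its linear term shows that $\omega$ is constant. Applying uniqueness to $e^NM(e^{-N}x)e^{-N}$ also gives

$$\omega(Nx)=[N,\omega(x)]\qquad(N\in\mathfrak t).\tag{18}$$

### D.3 The rotations commute

Put $x=U\zeta$ and $w=U\xi$. Equations (15) and (18) give $\nabla_\zeta\nabla_\xi U=\{\omega(\omega(x)w)+\omega(w)\omega(x)\}U$. Since $[\nabla_\zeta,\nabla_\xi]=\kappa(\zeta,\xi)$,

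$$\kappa(\zeta,\xi)=\hat\kappa(x,w):=\omega\big(\omega(x)w-\omega(w)x\big)-[\omega(x),\omega(w)]\ \in\mathfrak t.\tag{19}$$

By (18), $\hat\kappa$ is equivariant under $e^{\mathfrak t}$. Its values lie in $\mathfrak t$, so it is invariant. Moreover, $\kappa$ is constant in $y$, while $\delta_\xi U=(\omega(U\xi)-\ell(\xi))U$. Differentiating (19) therefore gives

$$\hat\kappa(Nx,w)+\hat\kappa(x,Nw)=0\qquad(N\in\mathfrak k=\mathfrak t+\omega(\mathbb R^d)).\tag{20}$$

**Commutativity.** The Euclidean motion algebra has bracket $[(x,N),(w,N')]=(Nw-N'x,[N,N'])$. Consider its subspace

$$\mathfrak g=\{(x,N):N+\omega(x)\in\mathfrak t\}.$$

For two of its elements, (18) gives $[N,N']+\omega(Nw-N'x)=-\hat\kappa(x,w)\in\mathfrak t$. Hence $\mathfrak g$ is a subalgebra.

The corresponding connected group has an open orbit through the origin. An open orbit of isometries is also closed, so the action is transitive. All isotropy algebras are thus conjugate to $\mathfrak t$ and commutative. A semisimple subalgebra would lie in one of them, so it must be zero. Therefore $\mathfrak g$ is solvable. Its algebra of linear parts is $\mathfrak k\subset\mathfrak{so}(d)$, which is then commutative.

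**Absence of feedback.** Let $E_0=\{x:\mathfrak kx=0\}$, so that $E_1=E_0^\perp$ is the span of $\mathfrak k\mathbb R^d$. We show that $\omega(E_1)=0$.

For $x\in E_0$, equation (20) gives $\hat\kappa(x,E_1)=0$. By (19), $\omega(\omega(x)w)=0$ for every $w$. Together with (18), this shows that $\omega$ vanishes on the span of $\mathfrak k_0\mathbb R^d$, where $\mathfrak k_0=\mathfrak t+\omega(E_0)$. The orthogonal complement of that span is $E_0\oplus E_2$, where $E_2\subset E_1$ is $\mathfrak k$-invariant and annihilated by $\mathfrak k_0$. It remains to show that $E_2=0$.

We have $\mathfrak k=\mathfrak k_0+\omega(E_2)$. Thus $\mathfrak k$ acts on $E_2$ through the maps $\omega_2(x)=\omega(x)|_{E_2}$, for $x\in E_2$. Restricting (19) gives

$$\omega_2\big(\omega_2(x)w-\omega_2(w)x\big)=0\qquad(x,w\in E_2).$$

Hence $\ker\omega_2$ is invariant, as is its orthogonal complement $H$ in $E_2$. For $x,w\in H$, the vector $\omega_2(x)w-\omega_2(w)x$ lies in both spaces and vanishes.

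The form $\langle\omega_2(x)w,w'\rangle$ on $H$ is then symmetric in its first two arguments and skew in its last two. Such a form is zero. Therefore $\mathfrak kH=0$, and $H\subset E_0\cap E_1=0$. This gives $\omega_2=0$, so $E_2\subset E_0\cap E_1=0$.

Thus $\omega(E_1)=0$, which proves Proposition 3. By (19), we also have $\kappa=0$. □

## E THE REMAINING DRIFT AND THE LATENT DIMENSION

### E.1 Locating the center of rotation

Write $\beta(x)=\beta_0+Jx+\omega(x)x$, where $J$ commutes with $\mathfrak t$. Fix a base point and let $V_0$ be the value of $\bar U$ there.

Since $\kappa=0$, the affine form $\dot\Theta(y)$ is the differential of a $\mathfrak t$-valued quadratic polynomial $\vartheta$ with $\vartheta(0)=0$. Thus $\ell=\delta(\theta+\vartheta)$. The matrix $V=e^{\vartheta}\bar U=e^{\theta+\vartheta}U$ satisfies $\delta_\xi V=\omega(V\xi)V$. The $E_0$ component of $V\xi$ is constant, and $\omega$ depends only on that component. Therefore

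$$V(y)=e^{\omega(V_0y)}V_0.\tag{21}$$

Let $v=\bar U^\top\psi=U^\top\chi$. Applying $\partial_\zeta$ to (13) gives

$$\delta_\zeta\chi+\dot U\zeta+\ell(\zeta)\chi+\dot\theta U\zeta=JU\zeta+\omega(U\zeta)\chi+\omega(\chi)U\zeta .$$

Using (15), we obtain $\delta_\zeta v=U^\top\{(J+\omega(\chi)-\dot\theta)U\zeta-\dot U\zeta\}$. Let $J_s$ be the symmetric part of $J$. Then

$$S:=\operatorname{sym}D_yv=V^\top J_sV-\tfrac12\dot\Pi.\tag{22}$$

Call a function *oscillatory* if it is a finite linear combination of exponentials $e^{i\lambda\cdot y}$ with $\lambda\ne0$. Write $J_s=\bar J+\widetilde J$, where $\bar J$ is the constant Fourier coefficient of $x\mapsto e^{-\omega(x)}J_se^{\omega(x)}$. Then $\bar J$ commutes with $\mathfrak k$, and $\widetilde J$ commutes with $\mathfrak t$. By (21), $S$ is an affine function plus the oscillatory function $V^\top\widetilde JV$.

The identity $\delta_i\delta_jv_l=\delta_iS_{jl}+\delta_jS_{il}-\delta_lS_{ij}$ shows that every second derivative of $v$ is a constant plus an oscillatory function. Choose an oscillatory $v_*$ whose Laplacian is the oscillatory part of $\Delta v$. The second derivatives of $v-v_*$ are bounded and harmonic, hence constant. Thus

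$$v=\rho+v_*,\qquad \operatorname{sym}Dv_*=V^\top\widetilde JV,$$

where $\rho$ is a polynomial of degree at most two.

A field with zero symmetric gradient is affine, so the equation for $v_*$ has only one oscillatory solution. The equation is invariant under vertical translations and under the reflection $2\Pi-I$. Hence $v_*(y)=V_0^\top u(V_0y)$, where $u$ is the unique oscillatory solution on $\mathbb R^d$ of

$$\operatorname{sym}Du(x)=e^{-\omega(x)}\widetilde Je^{\omega(x)}.$$

This equation does not involve the base point. For each $w$, the function $x\mapsto e^{\omega(w)}u(w+e^{-\omega(w)}x)$ is another oscillatory solution. So is $x\mapsto e^Nu(e^{-N}x)$ for $N\in\mathfrak t$. With $x_*=u(0)$, uniqueness gives $u(w)=e^{-\omega(w)}x_*$ and $\mathfrak tx_*=0$.

It follows that $v_*=V^\top x_*=\bar U^\top x_*$. At every base point, therefore, $\rho(y)=\bar U(y)^\top(\psi(y)-x_*)$ is a polynomial of degree at most two.

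### E.2 Proof of Proposition 4

**Symmetry.** Combining the last statement with (11) and (21) gives

$$\psi[\xi,y]-x_*=e^{N(\xi,y)}V_0\big(\xi+\rho(y)\big),\qquad N(\xi,y)=\Theta\xi-\vartheta(y)+\omega(V_0y)\in\mathfrak k.\tag{23}$$

The coefficients of these polynomials are values and derivatives of smooth functions at the base point. They therefore vary smoothly with it.

Hold $(\xi,y)$ fixed and move the base point with velocity $(1,-\dot B\xi+\ddot By)$. Then $[\xi,y]$ moves with velocity $(1,0)$. Since $\mathfrak k$ is commutative, differentiating (23) shows that $e^{-N}\dot\psi[\xi,y]$ is polynomial in $(\xi,y)$.

Fix $x$ and substitute $\xi=V_0^\top x-\rho(y)$. By (12) and equivariance under $e^{\mathfrak t}$, the function

$$y\mapsto e^{-\omega(V_0y)}\,\beta\big(x_*+e^{\omega(V_0y)}x\big)$$

is polynomial. It is bounded, so it is constant. Since $V_0$ is onto, $\beta(x_*+\cdot)$ commutes with all of $e^{\mathfrak k}$.

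**Dimension.** The map $\xi\mapsto(\Theta\xi,U\xi)$ is onto $\mathfrak t\times\mathbb R^d$. Hence $\operatorname{rank}B=m\ge d+\dim\mathfrak t$.

If $\dot By\in\operatorname{range}B$, then $\delta_yU=0$, because $U$ is slow. Equation (15) then gives $\omega(Uy)=\ell(y)\in\mathfrak t$. The map $y\mapsto\dot By$ modulo $\operatorname{range}B$ therefore has rank at least that of $y\mapsto\omega(Uy)$ modulo $\mathfrak t$. The latter rank is $\dim\mathfrak k-\dim\mathfrak t$. Adding the two bounds gives $n\ge d+\dim\mathfrak k$. □

### E.3 The rank is an invariant

Two normal-form charts differ by an isometry of screw metrics. By Lemma 1, this is a Euclidean motion that conjugates the two spaces $\mathfrak t$. Being affine, it also conjugates the quadratic parts $\beta_2$ of the drifts.

It remains to see that $\beta_2$ determines $\omega$ under (6). For $p\in E_0$ and $q\in E_1$, we have $\beta_2(p+q)=\omega(p)q$. The span $E$ of the values of $\beta_2$ is thus the span of all $\omega(x)w$, and it lies in $E_1$. For $w\in E$, we have $\omega(x)w=D\beta_2(x)w$. On $E^\perp$, each $\omega(x)$ vanishes by skew-symmetry. Hence the motion conjugates the two spaces $\mathfrak k$, and their dimensions agree. □

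## F STABLE LATENTS

We prove Theorem 3. Center the latent at its equilibrium and restrict it to the controllable subspace. By Section B, $\psi$ is smooth there. Use the normal-form chart produced from this lift. The latent kernel $K_t(z,\cdot)=\mathcal N(e^{tA}z,\Sigma_t)$ converges in total variation to a nondegenerate Gaussian law $\gamma$.

Consequently $P_t(x,\cdot)\to\psi_\#\gamma$. In (7) we have $|X_t|=|Y_t|$, so the laws of $Y_t$ are tight. Their covariances $\int_0^te^{sJ}e^{sJ^\top}ds$ are then bounded, and all eigenvalues of $J$ have negative real part. Under $\gamma$, the norm $|\psi|$ has the law of $|Y_\infty|$. In particular, $\psi\in L^2(\gamma)$.

Suppose $r>0$. Since $J$ commutes with $\mathfrak k$, there is a nonzero complex-valued linear function $f$ on $\mathbb R^d$ such that

$$f(Jx)=\mu f(x),\qquad f(Nx)=i\alpha(N)f(x)\quad(N\in\mathfrak k),$$

with $\alpha$ a nonzero real linear functional. This $f$ vanishes on $E_0$. In (7), the angle $\theta$ is independent of the $E_1$ component of $Y$. Starting from $(Y_0,\theta_0)=(x,0)$ gives

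$$P_tf(x)=C_t\,e^{i\lambda_t(x)}f(x),\qquad \lambda_t(x)=\alpha\Big(\omega\Big(\int_0^te^{sJ}x\,ds\Big)\Big).$$

Here $|C_t|=\exp\{t\operatorname{Re}\mu-\frac12\operatorname{Var}\alpha(\theta_t)\}$. Stability of $J$ makes the variance $O(t)$, so $|C_t|\ge e^{-Ct}$ for $t\ge1$. Also $\lambda_t(x)\to\lambda_\infty(x)=-\alpha(\omega(J^{-1}x))$.

On the latent side, $K_t(f\circ\psi)(z)=G_t(e^{tA}z)$, where $G_t$ is the convolution of $f\circ\psi$ with $\mathcal N(0,\Sigma_t)$. For $t\ge1$ we have $\Sigma_1\preceq\Sigma_t\preceq\Sigma_\infty$. Cauchy–Schwarz in $L^2(\gamma)$ then bounds each derivative of $G_t$ locally, uniformly in $t$. The derivatives of order $j$ of $K_t(f\circ\psi)$ are therefore $O(e^{-j\epsilon t})$, for some $\epsilon>0$ independent of $j$.

Use (2), divide by $C_t$, and choose $j$ with $j\epsilon>C$. Letting $t\to\infty$ shows that $e^{i\lambda_\infty(\psi)}f(\psi)$ is a polynomial in $z$. By (11), its restriction to a leaf is

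$$\exp\big\{i\alpha(\Theta\xi)+i\lambda_\infty(\psi+\bar U\xi)\big\}\,f(\psi+\bar U\xi).$$

The last factor is a nonzero affine function, so the exponent must be constant in $\xi$. Vertical $\xi$ give $\alpha(\mathfrak t)=0$. Horizontal $\xi$ give $\lambda_\infty=0$, and hence $\alpha(\omega(\mathbb R^d))=0$. Thus $\alpha=0$, a contradiction. □
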